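# The price of describing overlapping communities, in any language

Claude

*Autonomous unpublished manuscript*

**Abstract** Galbrun, Gionis and Tatti proposed to summarize a vertex-labeled graph by $k$ edge-disjoint communities of maximum total density, each described succinctly by labels. They asked for approximation algorithms that are polynomial in the number of labels, and for guarantees under other predicates. We treat all predicates at once: a community may be described in an arbitrary fixed language, using at most $b$ bits. On graphs with $n$ vertices the answer is governed by $\Lambda=\sqrt{n/(b\sqrt k)}$.

Assume that Clique has no randomized fixed-parameter algorithm, and let $b\sqrt k\le n^{1-\varepsilon}$. We prove that no polynomial-time algorithm comes within a factor $n^{-\varepsilon}\Lambda$ of the best solution described by conjunctions of $n^\varepsilon$ labels. Conversely, algorithms that merely hash and memorize label sets lose only $\tilde O(1+\Lambda)$, once $b$ exceeds a logarithmic threshold. This upper bound holds when $k=1$, when $b$ is logarithmic, and for all $k$ and $b$ relative to supplied communities that do not separate identically labeled vertices. The lower bound rests on a new family of local linear tests for Clique, built from lossless expanders.

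## 1 Introduction

A dense group of vertices is more useful when one can say who its members are. Many networks record attributes of their vertices, such as interests or keywords, and it is natural to look for groups that are both dense and easy to describe.

Galbrun et al (2014) turned this goal into an optimization problem. One selects $k$ communities, each specified by a set of labels. Communities may share vertices but not edges, and the sum of their average degrees is maximized. When the candidate descriptions can be enumerated, a greedy algorithm gives a constant-factor approximation. For conjunctions of $s$ labels from a set $L$, enumeration takes time $|L|^{O(s)}$. Their main open challenge is to obtain guarantees in time polynomial in $|L|$. They also ask about other predicates, and about descriptions that match a community only approximately.

A hardness result for one predicate would leave much of this open. An analyst wants a short description and cares less about its syntax. If good conjunctions are hard to find, one might turn to majorities, to the formulas of Pool et al (2014), or to small neural networks. We therefore ask: *if a graph has dense communities described by short conjunctions, can one efficiently find dense communities with short descriptions of any kind?*

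There are two ways to produce descriptions without learning anything from the labels. One can memorize the label sets of about $b$ vertices, or one can split the graph by hashing label sets. Under a standard hypothesis, we show that in the worst case nothing is substantially better.

We make the following contributions. The lower bounds assume that Clique has no randomized fixed-parameter algorithm.

- Memorizing and hashing lose a factor $\tilde O(1+\Lambda)$ relative to any supplied solution that does not separate identically labeled vertices. No solution has to be supplied if $k=1$ or if $b$ is logarithmic (Theorem 1).
- For $b\sqrt k\le n^{1-\varepsilon}$, a loss of $n^{-\varepsilon}\Lambda$ is unavoidable in every language, even when conjunctions of $n^\varepsilon$ labels lose only $n^\varepsilon$ (Theorem 2). For $k=1$, the same bound applies to approximate descriptions of a given community (Corollary 1).
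- Conjunctions with a bounded number $s$ of labels remain hard to compete with in fixed-parameter time, even with $n^{\Omega(1/s)}$ bits per description. Under randomized Gap-ETH, the exponent of enumeration is optimal up to a constant factor (Theorem 3).

Sections 2 and 3 give the notation, the problem and the precise results. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Notation

A labeled graph is a triple $G=(V,E,\ell)$, where $n=|V|\ge2$ and $\ell(v)\subseteq L=\{1,\dots,|L|\}$. We write $\omega=\lceil\log_2(n+|L|)\rceil$ and $[m]=\{1,\dots,m\}$.

A *community* is a pair $H=(U,F)$ with $\emptyset\ne U\subseteq V$, where $F$ is a set of edges inside $U$. Its *density* is $d(H)=2|F|/|U|$. Given $1\le k\le n^2$, a *solution* consists of at most $k$ communities with pairwise disjoint edge sets. Its *value* is the sum of their densities. Throughout, $r=\lfloor\sqrt k\rfloor$.

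By the Cauchy–Schwarz inequality, every solution satisfies
$$\sum_i\sqrt{2|F_i|}\le\sqrt{2k|E|}.\tag{1}$$
Since $d(H)\le\sqrt{2|F|}$, the right-hand side also bounds the value.

Vertices with the same label set form a *class*. A vertex set is *closed* if it is a union of classes, and a solution is closed if all its vertex sets are. The *conjunction* of $S\subseteq L$ describes the closed set $\{v:S\subseteq\ell(v)\}$. We use three optima,
$$\mathrm{opt}_s\le\mathrm{opt}_{\rm cl}\le\mathrm{opt}.$$
They are taken over solutions described by conjunctions of at most $s$ labels, over closed solutions, and over all solutions, respectively.

## 3 Problem definition

**Definition 1 (description language)** For each $n$ and $L$, a description language assigns to every bit string a function $f:2^L\to\{0,1\}$. The string *describes* the set $\{v:f(\ell(v))=1\}$.

Membership thus depends on the labels of a vertex, and not on its name or on the other vertices. Nothing else is required, not even that $f$ be efficiently computable. Disjunctions, majorities, decision trees, circuits and programs are all covered.

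**Problem 1** Fix a description language. Given $G$, $k$ and $b$, find a solution of maximum value together with a description of at most $b$ bits for each of its vertex sets. We call such a solution a *$b$-bit solution*. □

Algorithms must always return $b$-bit solutions. A randomized algorithm has to meet its guarantee on the value with probability at least $2/3$. Put
$$\Lambda=\sqrt{\frac{n}{b\sqrt k}}.$$

**Theorem 1** *There are a description language and a constant $C$ such that, for $b\ge C\omega$, deterministic polynomial-time algorithms do the following.*

(i) *Given a closed solution, find a $b$-bit solution whose value is smaller by a factor at most $O(1+\Lambda\sqrt\omega)$.*

(ii) *For $k=1$, find a $b$-bit solution within a factor $O(1+\Lambda\sqrt\omega)$ of $\mathrm{opt}_{\rm cl}$.*

(iii) *For every $k$, find a $C\omega$-bit solution within a factor $O(n^{1/2}k^{-1/4})$ of $\mathrm{opt}_{\rm cl}$.*

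Our lower bounds use the randomized form of $\mathrm{W[1]}\ne\mathrm{FPT}$. It follows from the randomized Exponential Time Hypothesis (Chen et al, 2006). Below, $\Phi$ stands for an arbitrary computable function.

**Hypothesis 1** No bounded-error randomized algorithm decides in time $\Phi(h)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $h$.

**Theorem 2** *Assume Hypothesis 1. Fix a description language, $\varepsilon\in(0,1)$, and positive integer functions $k(n)$ and $b(n)$, computable in time polynomial in $n$, with $b\sqrt k\le n^{1-\varepsilon}$ for large $n$. Let $s=n^\varepsilon$. No randomized polynomial-time algorithm finds, on all sufficiently large graphs, a $b$-bit solution of value at least*
$$\frac{n^\varepsilon}{\Lambda}\,\mathrm{opt}_s.\tag{2}$$
*This remains true if (2) is required only when $|L|\le n+k$ and $\mathrm{opt}_s\ge n^{-\varepsilon}\mathrm{opt}$, and the algorithm is given a closed solution of value at least $\mathrm{opt}/64$.*

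Under Hypothesis 1, all three parts of Theorem 1 therefore have the optimal exponent. If the language can list labels and $b\ge s\omega$, the competing conjunctions are themselves feasible, and Theorem 2 is an ordinary inapproximability result for Problem 1.

**Theorem 3** *Fix a description language, $\varepsilon\in(0,1/2)$, and a function $k(n)\le n^{2-4\varepsilon}$ computable in time polynomial in $n$. There is a constant $c>0$ with the following property. Consider the task of finding, given a sufficiently large $G$ and an integer $s$, a $b$-bit solution of value at least (2), where $b=\lfloor n^{c/s}\rfloor$. Under Hypothesis 1, no randomized algorithm does this in time $\Phi(s)(n+|L|)^{O(1)}$. Under randomized Gap-ETH, none does it in time $\Phi(s)(n+|L|)^{o(s)}$.*

## 4 Algorithms

We first compress the label sets. View them as integers below $2^{|L|}$. The product of their nonzero pairwise differences has fewer than $n^2|L|$ prime factors. We can therefore find, in polynomial time, a prime $p$ of $O(\omega)$ bits modulo which different classes have different residues. We call these residues *fingerprints*.

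The language has two kinds of descriptions.

- A *list* gives $p$ and at most $u$ fingerprints, and accepts exactly these. For large enough $C$, we can take $u\ge2$ with $u=\Theta(b/\omega)$.
- A *bucket pair* gives $p,r,a,i,j$. It accepts a fingerprint $x$ if the bucket $(ax\bmod p)\bmod r$ equals $i$ or $j$. This takes $O(\omega)$ bits.

**Proof of Theorem 1** Fix a closed solution and a threshold $X\ge1$. Call its communities *large* if they have at least $X$ vertices, and *small* otherwise.

*Hashing handles the large communities.* For a multiplier $a\in[p-1]$, form one community for each nonempty bucket pair $i\le j$. Give it the edges whose endpoints have buckets $i$ and $j$. There are at most $r(r+1)/2\le k$ communities.

For uniform $a$, distinct fingerprints $x,x'$ share a bucket with probability at most $2/r$ (Fredman et al, 1984). Indeed, $a(x-x')$ must then be congruent modulo $p$ to a nonzero multiple of $r$ in $(-p,p)$.

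Consider an edge of a large community $(U,F)$. The classes of its endpoints lie in $U$, so its new community has expected size at most $|U|+4n/r$. By Jensen's inequality its expected contribution is at least $2/(|U|+4n/r)$, where it used to be $2/|U|$. Trying all multipliers thus recovers the value of the large communities up to a factor $1+4n/(rX)$.

*Memorizing handles the small communities.* Suppose that $(U,F)$ has $\nu>u$ classes, and consider the $\nu$ ways of deleting a class with its incident edges. In total they leave at least $(\nu-2)|F|$ edges and exactly $(\nu-1)|U|$ vertices. So one deletion retains a fraction $(\nu-2)/(\nu-1)$ of the density. Repeating until $u$ classes remain retains a fraction $(u-1)/(\nu-1)\ge u/(2X)$. Lists thus recover the value of the small communities up to a factor $1+2X/u$.

The better of these two solutions loses at most $2+2X/u+4n/(rX)$. For $X=\sqrt{2nu/r}$ this is at most $2+6\sqrt{n/(ur)}$, which proves (i).

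For (ii), we compute the densest closed set and apply (i). For any $\theta$, the number of edges inside $U$ minus $\theta|U|$ is a supermodular function of the set of classes in $U$, so it can be maximized in polynomial time. A search over $\theta$ finds the densest closed set, as in Goldberg (1984).

For (iii), group the edges into *bundles* according to the classes of their endpoints. Let $n_\beta$ be the number of vertices in the one or two classes of bundle $\beta$. The bundle forms a community of density $d_\beta=2|\beta|/n_\beta$, which a list can describe. The small communities of an optimal closed solution have value $\sum_\beta x_\beta d_\beta$, where
$$x_\beta=\sum_{i\text{ small}}\frac{|F_i\cap\beta|}{|\beta|}\cdot\frac{n_\beta}{|U_i|}\le1.$$
Each class of a small $U_i$ takes part in at most $X$ bundles inside $U_i$, so $\sum_\beta x_\beta\le kX$. Hence the $k$ densest bundles recover this value up to a factor $X$. Take the better of this solution and hashing. For $X=\sqrt{n/r}$ the loss is at most $1+5\sqrt{n/r}$. □

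## 5 Lower bounds

The hard graph is a clique together with isolated vertices, and all the difficulty lies in the labels. The labels of a vertex hold linear secret shares of one bit, which says whether the vertex belongs to the clique. A sparse solution of a linear system reveals this bit as a parity.

A conjunction cannot compute a parity. It can only check that all the relevant shares are zero, and for $D$ shares this may cost a factor $2^{D}$ in the size of the community. We therefore need $D$ to be tiny, while the bit stays hidden from descriptions of almost linear length. To obtain both, we give every vertex its own random linear system, which touches only a bounded part of a fixed sparse solution.

### 5.1 Interlude: local linear tests

**Definition 2 (test)** A test on the variables $[M]$ consists of a set $I\subseteq[M]$ of *active* variables and a linear system $\sum_{j\in I}w_jA_j=y$ over $\mathbb F_2$, with $y\neq0$. A set $T\subseteq[M]$ *solves* the test if $\sum_{j\in T\cap I}A_j=y$. A set $J$ *passes* the test if some subset of $J$ solves it. A distribution of tests is *$(\sigma,\eta)$-sound* if every fixed $J$ with $|J|\le\sigma$ passes with probability at most $\eta$.

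**Proposition 1** *Let $\rho\ge2$ and $h\ge6$ be integers, and put $B=\binom h2$. There are $q_0$ and $D$, computable from $\rho$ and $h$, with the following property. Let $q\ge q_0$ be prime, let $Z=q^B$, and let $\Gamma$ be a graph with $N\le\sqrt Z$ vertices and at least one edge. Then there is a distribution of tests on $M\le Z^{\rho+2}$ variables, samplable in time $\Phi(\rho,h)Z^{O(\rho)}$, such that:*

(i) *if $\Gamma$ has an $h$-clique, one set $T$ of size $Bq^{B-1}$ solves every test, and $|T\cap I|\le D$ for every test;*

(ii) *otherwise the distribution is $(Z^{\rho-1},Z^{-\rho-4})$-sound.*

Let $P_t$ be the space of polynomials over $\mathbb F_q$ of degree less than $t$. For $\alpha\in\mathbb F_q$, let $\psi_\alpha$ map a polynomial to its remainder modulo $(X-\alpha)^t$. This map is linear and is the identity on $P_t$. We use the following theorem on lossless expansion.

**Lemma 1 (Kalev and Ta-Shma, 2022)** *Let $q$ be prime and $15\le t<t'<q$. Every $Y\subseteq P_{t'}$ satisfies*
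$$\sum_{\alpha\in\mathbb F_q}|\psi_\alpha(Y)|\ \ge\ \Big(q-\frac{t'(t+1)}2\,(q|Y|)^{1/(t+1)}\Big)|Y|.$$

They state the theorem for the derivatives of orders $0,\dots,t-1$ at $\alpha$. Since $q>t$, these carry the same information as the remainder.

**Proof of Proposition 1** Set
$$t=\rho B,\qquad g=2(\rho+1)(2\rho+3)B,\qquad m=2g(B+1),\qquad D=Bm^{B-1},$$
and $\theta=(t+B)(t+1)q^{-1/(\rho+1)}$. Choose $q_0>t+B$ so that $m\theta\le q^{-1/(2\rho+2)}$ for all $q\ge q_0$.

*Variables.* Call the two-element subsets of $[h]$ *directions*, and use them to index the coordinates of the grid $\mathbb F_q^B$. A *line* in direction $e$ consists of the $q$ points with prescribed coordinates outside $e$. There are $Bq^{B-1}\le Z$ lines.

Identify the ordered pairs of adjacent vertices of $\Gamma$ with distinct elements of $P_B$. On each line, introduce one variable for each $z\in P_t$ and each such pair $x$. Thus $M\le Z^{\rho+2}$.

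The *polynomial* of this variable is $z+X^tx\in P_{t+B}$. Different variables on one line have different polynomials. Suppose that the line has direction $e=\{i,j\}$ with $i<j$. The variable *assigns* the first vertex of $x$ to $i$ and the second to $j$. Its *value* at a point $c$ of the line is
$$\psi_{c_e}(z+X^tx)=z+\psi_{c_e}(X^tx).$$

*Tests.* Draw $\alpha_1,\dots,\alpha_m\in\mathbb F_q$ independently and uniformly. Call the points of $\{\alpha_1,\dots,\alpha_m\}^B$ *sampled*. The lines through sampled points are active, and so are their variables. There are at most $D$ active lines. The equations are as follows.

(E1) On each active line, the variables sum to $1$.

(E2) Take a sampled point $c$, a value $v\in P_t$, an index $i\in[h]$ and a vertex $a$ of $\Gamma$. For a direction $e\ni i$, sum the variables on the $e$-line through $c$ that have value $v$ at $c$ and assign $a$ to $i$. These sums are equal for all $e\ni i$.

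*Proof of (i).* Fix a clique $a_1,\dots,a_h$, and put $x_e=(a_i,a_j)$ for $e=\{i,j\}$ with $i<j$. On the $e$-line through $c$, let $T$ contain the single variable with
$$x=x_e,\qquad z=\sum_{e'\ne e}\psi_{c_{e'}}(X^tx_{e'}).$$
This choice does not depend on $c_e$, so it is well defined. The value of the variable at $c$ is $\sum_{e'}\psi_{c_{e'}}(X^tx_{e'})$, which is the same for all $B$ lines through $c$. Hence (E1) and (E2) hold. As $T$ has one variable per line, both size bounds follow.

*Proof of (ii).* Fix $J$ with $|J|\le Z^{\rho-1}=q^{t-B}$, and let $Y$ be the set of polynomials of its variables. Since $B/(t+1)\ge1/(\rho+1)$, Lemma 1 gives, for every $Y'\subseteq Y$,
$$\sum_\alpha\big(|Y'|-|\psi_\alpha(Y')|\big)\le\theta q|Y'|/2.$$
At most $2(|Y'|-|\psi_\alpha(Y')|)$ elements of $Y'$ collide with another element under $\psi_\alpha$. So every nonempty $Y'$ has an element that collides within $Y'$ for at most $\theta q$ values of $\alpha$.

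Order $Y$ by repeatedly removing such an element and placing it after all the remaining ones. Call $\alpha$ *bad* for an element if that element collides with an earlier one under $\psi_\alpha$. Each element has at most $\theta q$ bad values. The probability that some element has $\alpha_i$ bad for at least $g$ indices $i$ is at most
$$|Y|(m\theta)^g\le Z^{\rho-1}q^{-(2\rho+3)B}=Z^{-\rho-4}.$$

Assume that this does not happen. In any fiber of $\psi_\alpha$, the value $\alpha$ is bad for every element except possibly the earliest. Therefore every $Y'\subseteq Y$ satisfies
$$\sum_{i=1}^m\#\{\text{elements of }Y'\text{ colliding within }Y'\text{ under }\psi_{\alpha_i}\}\le2g|Y'|=\frac{m|Y'|}{B+1}.\tag{3}$$
This holds for all subsets at once, including those chosen after the test is known.

Suppose now that some $J'\subseteq J$ solves the test. We show that $\Gamma$ has an $h$-clique. Each $\iota\in[m]^B$ gives a sampled point $c(\iota)=(\alpha_{\iota_e})_e$. The *$e$-fiber* of $(\iota,v)$ is the set of variables of $J'$ on the $e$-line through $c(\iota)$ that have value $v$ there.

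Summing (E2) over $a$ shows that the $e$-fiber and the $e'$-fiber have sizes of equal parity whenever $e$ and $e'$ intersect. Any two directions are connected through intersecting ones, so this parity does not depend on $e$. Let $\Omega$ be the set of pairs $(\iota,v)$ whose fibers are odd. By (E1), $\Omega$ is nonempty.

Fix $e$. Over all pairs $(\iota,v)$, let $N_1$ be the number of $e$-fibers of size one, and let $N_2$ be the total size of the larger $e$-fibers. For each choice of the coordinates of $\iota$ outside $e$, apply (3) to the polynomials of $J'$ on the corresponding line. Summing gives $N_2\le(N_1+N_2)/(B+1)$, and so
$$N_2\le N_1/B\le|\Omega|/B.$$
An odd fiber that is not a singleton has at least three elements. Hence at most $|\Omega|/(3B)$ members of $\Omega$ have an $e$-fiber that is not a singleton.

There are $B$ directions, so some member of $\Omega$ has singleton fibers in all of them. By (E2), these $B$ variables agree on the vertex $a_i$ assigned to each $i\in[h]$. The variable in direction $\{i,j\}$ shows that $a_i$ and $a_j$ are adjacent. Thus $a_1,\dots,a_h$ is a clique. □

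### 5.2 From tests to labels

Fix a distribution of tests on $[M]$, positive integers $\lambda$ and $Z$, and a *default*, which is either *full* or *empty*. Give each variable $j$ a *block* of $\lambda Z$ labels, arranged in $\lambda$ rows of length $Z$. A key $\pi_j\in[Z]^\lambda$ selects one *key label* in each row. Write $W=Z^\lambda$ and $\pi=(\pi_1,\dots,\pi_M)$.

For $\beta\in\mathbb F_2$, the distribution $\mathcal D^\pi_\beta$ produces a label set as follows.

1. Draw a test. Then draw a uniform vector $\xi$ subject to $\xi\cdot y=\beta$.
2. Independently for each active $j$, take a uniform subset of block $j$, subject to the number of missing key labels having parity $\xi\cdot A_j$.
3. For each inactive $j$, take all or none of block $j$, according to the default.

For $T\subseteq[M]$, let $S_T$ be the set of the $\lambda|T|$ key labels of the blocks in $T$. Call $T$ *$\delta$-complete* if, for every $\pi$, the conjunction of $S_T$ holds with probability at least $\delta$ under $\mathcal D_0^\pi$ and with probability $0$ under $\mathcal D_1^\pi$.

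**Lemma 2** *Condition on a test that $T$ solves. Suppose that the default is full or that $T\subseteq I$. Then the conjunction of $S_T$ never holds for $\beta=1$, and it holds with probability at least $2^{-\lambda|T\cap I|}$ for $\beta=0$.*

**Proof** The number of missing labels of $S_T$ has parity $\sum_{j\in T\cap I}\xi\cdot A_j=\beta$. This proves the first claim. If $\beta=0$, then $\xi$ is uniform on a linear space. So $\xi\cdot A_j=0$ holds for all $j\in T\cap I$ with probability at least $2^{-|T\cap I|}$. Given this, each of these blocks contains all its key labels with probability $2^{1-\lambda}$, independently. □

The next lemma shows that a sound distribution hides $\beta$ from any fixed function. The failure probability is small enough for a union bound over a whole language.

**Lemma 3** *Let $n\ge2$, $M\le n$ and $W\ge n^8$, and suppose that the tests are $(b,1/n)$-sound. For a function $f$ from label sets to $[0,1]$, put $\Delta(\pi)=\mathbb E_{\mathcal D_0^\pi}f-\mathbb E_{\mathcal D_1^\pi}f$. For uniform $\pi$,*
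$$\Pr[\Delta(\pi)>2/n]\le W^{-b/2}.$$

**Proof** Suppose that the event $\mathcal E=\{\Delta>2/n\}$ has probability greater than $W^{-b/2}$. Choose an inclusion-maximal set $J$ for which some $a$ satisfies $\Pr[\pi_J=a\mid\mathcal E]\ge W^{-|J|/2}$. The empty set qualifies, so $J$ exists. This conditional probability is less than $W^{-|J|+b/2}$, and hence $|J|<b$.

From now on draw $\pi$ conditionally on $\mathcal E$ and on $\pi_J=a$. Then $\mathbb E\Delta>2/n$. By maximality, for every nonempty $Q$ disjoint from $J$ and every $a'$,
$$\Pr[\pi_Q=a']\le W^{-|Q|/2}.\tag{4}$$

Fix the test and $\xi$, which are independent of $\pi$, and put $I'=I\setminus J$. The blocks outside $I'$ are inactive or have fixed keys, so they are independent of the blocks in $I'$. For the content $u_j$ of block $j$, let $\chi_{\pi_j}(u_j)$ be $-1$ raised to the number of missing key labels. Relative to the uniform distribution, the blocks in $I'$ have joint density
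$$\mathbb E_\pi\prod_{j\in I'}\big(1+(-1)^{\xi\cdot A_j}\chi_{\pi_j}(u_j)\big)=1+\sum_{\emptyset\ne Q\subseteq I'}\sum_{a'}\pm\Pr[\pi_Q=a']\prod_{j\in Q}\chi_{a'_j}(u_j).$$
The products on the right are distinct nontrivial characters, so they are orthonormal. By (4), the squared $L_2$-distance of this density from $1$ is at most
$$\sum_{Q\ne\emptyset}W^{-|Q|/2}\le(1+n^{-4})^n-1\le2n^{-3}\le n^{-2}.$$
Replacing the blocks in $I'$ by uniform ones therefore changes the distribution by at most $1/(2n)$ in total variation, for either value of $\beta$.

After the replacement, the distribution of the label set depends only on the test and on $(\xi\cdot A_j)_{j\in J\cap I}$. If $J$ does not pass the test, then $y$ lies outside the span of these $A_j$. So some $\xi_0$ is orthogonal to all of them and has $\xi_0\cdot y=1$. The bijection $\xi\mapsto\xi+\xi_0$ then shows that $\beta=0$ and $\beta=1$ give the same distribution.

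The set $J$ passes with probability at most $1/n$. Hence $\mathbb E\Delta\le 1/n+2\cdot1/(2n)=2/n$, a contradiction. □

### 5.3 From labels to graphs

Let $b\sqrt k\le n^{1-\varepsilon}$ and put $K=\lfloor(nb\sqrt k)^{1/2}\rfloor$. For large $n$ we have
$$K\le n/4,\qquad K\sqrt k\ge kb\Lambda/2,\qquad K/r\ge n^{\varepsilon/2}/2.\tag{5}$$

The graph $G$ consists of a clique on $K$ vertices and $n-K$ isolated vertices. Draw one uniform $\pi$. Independently, label each clique vertex from $\mathcal D_0^\pi$ and each isolated vertex from $\mathcal D_1^\pi$.

Every vertex also receives independent *auxiliary* labels of two kinds. First, it draws a uniform color in $[r]$. For each $i\le j$ there is a *pair label*, carried by the vertices of color $i$ or $j$. Second, it carries each of $\lceil3\log_2n\rceil$ further labels with probability $1/2$.

To *split* a subset of the clique means to form one community for each $i\le j$. This community has the vertices of the subset with color $i$ or $j$, and the edges whose endpoints have colors $i$ and $j$. A split is a solution.

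**Proposition 2** *Fix a language. Suppose that $Z^\lambda\ge n^8$, that $\lambda ZM\le n/2$, and that $n$ is large in terms of $\varepsilon$. Then $|L|\le n+k$. For any fixed $T$ and $\delta\ge n^{-\varepsilon/4}$, the following hold together with probability at least $0.9$.*

(i) *The split of the whole clique is closed and has value at least $\mathrm{opt}/64$.*

(ii) *If $T$ is $\delta$-complete, then $\mathrm{opt}_{\lambda|T|+1}\ge\max\{\delta\,\mathrm{opt}/64,\ \delta kb\Lambda/128\}$.*

(iii) *If the tests are $(b,1/n)$-sound, then every $b$-bit solution has value at most $34kb$.*

**Proof** There are at most $n/2+k+\lceil3\log_2n\rceil\le n+k$ labels. With probability at least $1-1/n$ all label sets are distinct, and then every vertex set is closed. By (1), $\mathrm{opt}\le K\sqrt k$.

*Parts (i) and (ii).* Suppose that each clique vertex is selected with probability $\delta'\ge n^{-\varepsilon/4}$, independently of the other vertices and of the colors. Put $\mu=\delta'K/r$, which is at least $n^{\varepsilon/4}/2$ by (5). By Chernoff bounds, with probability $1-o(1)$ every color has between $\mu/2$ and $2\mu$ selected vertices. Then $a\ge r\mu/2$ vertices are selected. Their split assigns each of their edges to a community of size at most $4\mu$, so its value is at least
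$$\frac{a(a-1)}{4\mu}\ge\frac{r^2\mu}{32}\ge\frac{\delta'K\sqrt k}{64}.$$

Taking $\delta'=1$ gives (i). For (ii), fix $\pi$ and select the vertices that satisfy the conjunction of $S_T$. No isolated vertex satisfies it. So each community of the split is described by $S_T$ and one pair label, and (5) completes the claim.

*Part (iii).* There are fewer than $2^{b+1}$ descriptions. Apply Lemma 3 to each of them, averaged over the auxiliary labels. Except with probability $2^{b+1}n^{-4b}\le n^{-2}$, all of them have $\Delta(\pi)\le2/n$. Fix such a $\pi$.

Consider a description that accepts an isolated vertex with probability $p$. Let it accept $a$ clique vertices and $o$ isolated vertices. With $\theta=4K/n\le1$, independence gives
$$\mathbb E\big[2^ae^{-\theta o}\big]\le\exp\big(K(p+2/n)-(n-K)p(1-e^{-\theta})\big)\le e^{2K/n}<2,$$
because $(n-K)(1-e^{-\theta})\ge(n/2)(\theta/2)=K$. Apply Markov's inequality at $2^{b+10}$ and take a union bound. Except with probability $2^{-8}$, every description satisfies
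$$a\le b+10+6Ko/n.\tag{6}$$

Now let $H=(U,F)$ be a described community. If $a\le2b+20$, then $d(H)\le22b$. Otherwise (6) gives $|U|\ge o\ge an/(12K)$. As $a\ge\sqrt{2|F|}$, we obtain $d(H)\le(12K/n)\sqrt{2|F|}$. By (1), the value of a $b$-bit solution is at most
$$22kb+12K^2\sqrt k/n\le34kb.$$
For large $n$, all the failure probabilities sum to less than $0.1$. □

### 5.4 Proofs of the lower bounds

**Proof of Theorem 2** Fix an integer $\rho\ge2$ with $5/(\rho+4)\le\varepsilon$, and put $\lambda=8(\rho+4)$. Let $(\Gamma,h)$ be an instance of Clique with $N$ vertices. We may assume that $h\ge6$ and that $\Gamma$ has an edge.

Let $q_1\ge q_0$ be a sufficiently large computable function of $h$. Choose a prime $q$ between $\max\{q_1,\lceil N^{2/B}\rceil\}$ and twice this number. Then $Z=q^B$ satisfies $N^2\le Z\le(4q_1)^BN^2$. Set $n=Z^{\rho+4}$, and build $G$ from the tests of Proposition 1 with the full default. This takes time $\Phi(h)N^{O(1)}$, where the exponent does not depend on $h$.

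We have $Z^\lambda=n^8$ and $b\le n^{1-\varepsilon}\le Z^{\rho-1}$. Since $\lambda$, $B$ and $D$ do not depend on $q$, a large enough $q_1$ also ensures that
$$\lambda ZM\le n/2,\qquad\lambda Bq^{B-1}+1\le Z\le n^\varepsilon,\qquad 2^{-\lambda D}\ge n^{-\varepsilon/4}.$$

Run the supposed algorithm on $G$, supplying the split of the clique. Accept if the returned value exceeds $34kb$.

If $\Gamma$ has no $h$-clique, the tests are $(b,1/n)$-sound. By Proposition 2(iii), we accept with probability at most $0.1$.

If $\Gamma$ has an $h$-clique, the set $T$ of Proposition 1 is $n^{-\varepsilon/4}$-complete by Lemma 2. By Proposition 2, with probability at least $0.9$ all the promises of the theorem hold and (2) is at least $n^{3\varepsilon/4}kb/128>34kb$. We thus accept with probability at least $0.6$. This contradicts Hypothesis 1. □

Galbrun et al (2014) measure how well a description fits a given community by the Jaccard coefficient of the two vertex sets, which they call *label specificity*. The same instances show that this measure is equally hard to optimize.

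**Corollary 1** *Make the assumptions of Theorem 2 with $k=1$. No randomized polynomial-time algorithm, given a sufficiently large $G$ and $U\subseteq V$, finds a $b$-bit description whose label specificity for $U$ is at least $n^\varepsilon\sqrt{b/n}$ times that of the best conjunction of at most $n^\varepsilon$ labels.*

**Proof** Let $U$ be the clique of $G$. If $\Gamma$ has no $h$-clique, (6) bounds every specificity by
$$\frac a{K+o}\le\frac{b+10}K+\frac{6K}n\le28\sqrt{b/n}.$$
Otherwise the conjunction of $S_T$ has $o=0$ and $a\ge n^{-\varepsilon/4}K/2$. The algorithm must then reach $n^{3\varepsilon/4}\sqrt{b/n}/2$, which is larger. Both statements hold with probability at least $0.9$, so we can decide Clique as before. □

For very short conjunctions we start from a known gap problem. The input is a binary system $\sum_{j=1}^Mw_jA_j=y$ with $y\ne0$, and a parameter $\kappa$. For a constant $\gamma$, one must distinguish systems with a solution of weight at most $\kappa$ from systems with no solution of weight at most $\gamma\kappa$. For every $\gamma$ this problem is W[1]-hard (Bhattacharyya et al, 2021). Under randomized Gap-ETH it cannot be solved in time $\Phi(\kappa)N^{o(\kappa)}$, where $N$ is the input size (Manurangsi, 2020, Corollary 5, stated there in the equivalent nearest-codeword form).

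**Proof of Theorem 3** Put $\gamma=\lceil33/\varepsilon\rceil$, $c=33/\gamma$ and $s=33\kappa$. Let $R_0\ge2^{32}$ be a sufficiently large constant, and let $R$ be the least integer with $R\ge R_0$ and $R^{\gamma\kappa}\ge M^2$. Set
$$n=R^{\gamma\kappa}\le(2R_0)^{\gamma\kappa}M^2,\qquad\lambda=32,\qquad Z=\lceil n^{1/4}\rceil.$$
Then $b=R\le n^\varepsilon$, so $b\sqrt k\le n^{1-\varepsilon}$. Also $Z^\lambda\ge n^8$ and $\lambda ZM\le n/2$.

A test makes each variable active independently with probability $R^{-2}$, and restricts the given system to the active variables. We use the empty default.

Suppose that no solution has weight at most $\gamma\kappa$. A set of at most $R$ variables then passes only if at least $\gamma\kappa$ of them are active. This has probability at most $(R\cdot R^{-2})^{\gamma\kappa}=1/n$, so the tests are $(b,1/n)$-sound.

Suppose instead that $T$ is the support of a solution of weight at most $\kappa$. If $T\not\subseteq I$, the conjunction of $S_T$ fails for both values of $\beta$. If $T\subseteq I$, Lemma 2 applies. So $T$ is $\delta$-complete for
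$$\delta=R^{-2\kappa}2^{-32\kappa}\ge n^{-3/\gamma}\ge n^{-\varepsilon/4}.$$
Moreover $\lambda|T|+1\le s$.

By Proposition 2, comparing the returned value with $34kb$ solves the gap problem, as in the proof of Theorem 2. Since $s=33\kappa$ and $n+|L|\le2^{O(\kappa)}M^{O(1)}$, both running-time bounds follow. □

## 6 Related work

**Communities with descriptions.** The objective is due to Galbrun et al (2014). The explicit bound of $b$ bits is our way of formalizing succinctness across languages. Pool et al (2014) search heuristically over a richer language, and Atzmueller et al (2016) use exhaustive subgroup discovery. Kumpulainen and Tatti (2022) prove NP-hardness for densest subgraphs induced by conjunctions or disjunctions of edge labels. Lanciano et al (2023) survey further variants. These works fix the form of the description. We know of no earlier density lower bound that holds for every language.

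**Hardness of learning.** Fitting conjunctions to noisy data is NP-hard even approximately (Feldman, 2006), and it remains so when the output may be a halfspace (Feldman et al, 2012). The closest predecessor of our lower bound is Hirahara (2022). He combined secret sharing with random keys to prove NP-hardness of learning by arbitrary short programs, with a gap of $n^{1/(\log\log n)^{O(1)}}$ in length. Hirahara and Nanashima (2026) obtain sharp gaps in terms of the advice complexity of sampling.

Section 5.2 follows Hirahara's plan. His good hypothesis computes a parity, whereas ours must be a conjunction, and this is why we need local tests. Our complexity assumption is stronger than his.

**Sparse solutions of linear systems.** Hardness of approximation for this problem goes back to Arora et al (1997). The counting of collisions on lines in Proposition 1 is in the spirit of the super-assignments of Dinur et al (2003). Lossless expanders (Guruswami et al, 2009; Kalev and Ta-Shma, 2022) let us carry out such a count when the support is far larger than the number of lines.

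Recently, an OpenAI report obtained NP-hardness of nearest codeword within a fixed polynomial factor, and Song raised the factor to $N^{1-\varepsilon}$; see the account by Gao (2026). These statements do not replace Proposition 1. They allow solutions of polynomial weight, for which Lemma 2 gives only an exponentially small fraction of the clique. The parameterized results of Bhattacharyya et al (2021) and Manurangsi (2020) have bounded weight, and we use them for the smaller range of $b$ in Theorem 3.

**Other tools.** Sharing a secret through a linear system is the span-program scheme of Karchmer and Wigderson (1993). Reading parity shares with a conjunction appears in visual cryptography (Naor and Shamir, 1994). The choice of $J$ in Lemma 3 is the presampling argument of Unruh (2007), in the form developed by Göös et al (2016) and Coretti et al (2018).

## 7 Conclusions and future work

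Under Hypothesis 1, the worst-case cost of giving $b$-bit descriptions to $k$ supplied communities in polynomial time is $1+\sqrt{n/(b\sqrt k)}$, up to arbitrarily small powers of $n$. Memorizing and hashing attain this cost. No language improves on it, even when short conjunctions describe nearly optimal communities. Better guarantees must therefore rely on assumptions about the labels.

Several questions remain. We do not know whether Theorem 2 follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$, or whether it holds when conjunctions achieve $(1-\varepsilon)\,\mathrm{opt}$. When both $k$ and $b$ are polynomially large, our matching upper bound needs a supplied solution, and we have not determined the best ratio without one. Finally, it would be useful to identify properties of real label data that exclude the instances constructed here.
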